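\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathbb{D}_{\mathrm{KL}}\bigl(#1\,\|\,#2\bigr)}
\newcommand{\rsft}{\rho_{\mathtt{sft}}}
\newcommand{\rbl}{\rho_{\mathtt{BL}}}
\newcommand{\ralg}{\rho^*_{\mathtt{Alg}}}
\newcommand{\pbl}{\pi_{\mathtt{BL}}}
\newcommand{\palg}{\pi^*_{\mathtt{Alg}}}
\newcommand{\Vbl}{V_{\mathtt{BL}}}
\newcommand{\Valg}{V_{\mathtt{Alg}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\algo}{\texttt{Transfer Q}$^\star$}
\newcommand{\TQ}{\mathtt{TQ}^\star}
\newcommand{\gap}{\textup{\texttt{Sub-Gap}}}

\title{\textbf{Transfer Q$^\star$ Revisited:\\ Both Guarantees from One Inequality}}
\author{Claude}
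\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algo{} aligns a language model during decoding by reweighting each token with the value function of an aligned baseline. Its main theorem, due to Chakraborty et al., bounds the suboptimality gap and the KL divergence to the reference model, and the original proof treats the two bounds by separate calculations. We deduce both from one bound on the probability of a single response, which takes one use of Jensen's inequality and a telescoping product. The proof is self-contained and adds no assumption. It also improves the KL bound from $(1/\beta+T/\alpha)\rmax$ to $(1/\beta+1/\alpha)\rmax$, which does not depend on the response length $T$ and is sharp to leading order.
\end{abstract}

\section{Introduction}

Alignment via decoding steers a frozen language model toward a target reward by changing its next-token probabilities \cite{cd}. In \algo{} \cite{tq}, each candidate token is scored by the reward that an aligned baseline model expects to collect after it. Theorem~1 of \cite{tq} gives two guarantees for this rule. The first compares its reward with the best possible reward, and the second limits its drift from the supervised fine-tuned (SFT) model.

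\textbf{The difficulty.} The rule acts on tokens, while both guarantees concern whole responses. The original proof passes between these levels twice. For the reward, it unrolls a recursion of nested value differences and uses the optimality of the decoder at each state. For the divergence, it starts again from the product formula for the decoder and pays $\rmax/\alpha$ for every token. This suggests a question:
\begin{center}
\emph{Does a single estimate on a single response give both guarantees?}
\end{center}

\textbf{Our approach} supplies such an estimate. Decoding multiplies the baseline probability of a response by at most $e^{\Delta/\alpha}$, where $\Delta$ is the reward of that response minus the mean reward of the baseline. The tools are known. The Jensen step appears in the analysis of natural policy gradient \cite{aklm}, and the estimate also follows from an exact identity that Song et al.\ \cite{bpo} derive in order to design a training loss. Appendix~\ref{app:related} compares these works with ours. Our \textbf{contributions} are the following.
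\begin{itemize}
\item \textbf{A short proof of the full theorem.} We derive the estimate directly and read off both statements from it. No recursion on value differences, performance difference lemma, or optimality property of the decoder is used.
\item \textbf{A length-free divergence bound.} The same proof removes the factor $T$, and it bounds the log-likelihood ratio of every response as well as its mean.
\end{itemize}

\section{Problem Formulation: Transfer Decoding}

\subsection{Token-level Markov Decision Process}

Fix a prompt $\x$. A response is a string $\y=(y_0,\dots,y_{T-1})$ over a finite vocabulary, where $T\ge1$, and it has a real reward $r(\x,\y)$. Responses that end early are padded deterministically with EOS. The states along $\y$ are $\s_t=[\x,\y_{<t}]$, so $\s_0=\x$ and $\s_T=[\x,\y]$. A token-level policy $\pi$ and its trajectory-level policy $\rho$ are related by $\rho(\y)=\prod_{t=0}^{T-1}\pi(y_t|\s_t)$. We omit the conditioning on $\x$ in trajectory-level policies.

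Let $\rsft$ be the reference policy and $\mathcal Y$ its support. The baseline and the decoder defined next also have support $\mathcal Y$, so we only need states along responses in $\mathcal Y$.

\subsection{Direct Transfer Decoding}

The following definitions are those of \cite{tq}. Let $\alpha,\beta>0$.

\textbf{The baseline.} The aligned baseline is
\begin{equation}\label{eq:bl}
\rbl(\y)=\frac{1}{Z}\,\rsft(\y)\,e^{r(\x,\y)/\beta},
\qquad Z=\E_{\y\sim\rsft}\,e^{r(\x,\y)/\beta}.
\end{equation}
Write $\pbl$ for its next-token conditionals and $\Vbl(\s)$ for its expected reward given the prefix $\s$. Then $\Vbl(\s_T)=r(\x,\y)$, and the law of total expectation gives $\Vbl(\s)=\E_{z\sim\pbl(\cdot|\s)}\Vbl([\s,z])$ at every nonterminal state.

\textbf{The decoder.} \algo{} uses the score $\TQ(\s,z)=\Vbl([\s,z])$ and samples from
\begin{equation}\label{eq:alg}
\palg(z|\s)=\frac{\pbl(z|\s)\,e^{\Vbl([\s,z])/\alpha}}{C_\alpha(\s)},
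\qquad C_\alpha(\s)=\E_{z\sim\pbl(\cdot|\s)}\,e^{\Vbl([\s,z])/\alpha}.
\end{equation}
Its trajectory-level policy is $\ralg$ and its expected reward is $\Valg(\x)$.

\textbf{Performance measures.} Let $\rho^*$ be any policy that attains the largest expected reward $V^*(\x)$, and set $\gap(\x)=V^*(\x)-\Valg(\x)$. Define
\begin{equation}\label{eq:H}
H_\alpha(\x)=\sum_{t=0}^{T-1}\E_{\y\sim\ralg}\Bigl[\KL{\palg(\cdot|\s_t)}{\pbl(\cdot|\s_t)}\Bigr].
\end{equation}
The quantity $h_\alpha(\x)$ of \cite[Appendix~E]{tq} is the same sum taken over $T-1$ of the positions. Every term is nonnegative, so $0\le h_\alpha(\x)\le H_\alpha(\x)$, whether the indexing there is read as omitting the first position or the last.

\section{Proposed Approach: Analysis via a Likelihood Ratio}

\textbf{Our key idea} is to let the normalizers cancel the scores. The proof in \cite{tq} discards them through the bound $C_\alpha\ge1$. However, the normalizer at each step is at least the exponential weight gained at the previous step, so only the two ends of the response contribute.

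\subsection{Bounding the Probability of a Response}

By Jensen's inequality, at every nonterminal state,
\begin{equation}\label{eq:jensen}
C_\alpha(\s)\ \ge\ \exp\Bigl(\tfrac1\alpha\,\E_{z\sim\pbl(\cdot|\s)}\Vbl([\s,z])\Bigr)\ =\ e^{\Vbl(\s)/\alpha}.
\end{equation}
Multiplying \eqref{eq:alg} along any $\y\in\mathcal Y$ therefore gives
\begin{equation}\label{eq:key}
\boxed{\ \frac{\ralg(\y)}{\rbl(\y)}
=\prod_{t=0}^{T-1}\frac{e^{\Vbl(\s_{t+1})/\alpha}}{C_\alpha(\s_t)}
\le\prod_{t=0}^{T-1}\frac{e^{\Vbl(\s_{t+1})/\alpha}}{e^{\Vbl(\s_t)/\alpha}}
=e^{(r(\x,\y)-\Vbl(\x))/\alpha}.\ }
\end{equation}

\subsection{Theoretical Results and Insights}\label{sec:theory}

The outer inequalities in the next statement are Theorem~1 of \cite{tq}, and the intermediate ones strengthen it. Statement (1) comes from averaging the logarithm of \eqref{eq:key}, and statement (2) from multiplying \eqref{eq:key} by \eqref{eq:bl}. Appendix~\ref{app:proof} contains the remaining lines.

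\begin{thm}\label{thm:main}
For every prompt $\x$ and all $\alpha,\beta>0$, the decoder \eqref{eq:alg} has the following properties.

\noindent (1) Its suboptimality gap satisfies
\[
\gap(\x)\le\beta\,\KL{\rho^*}{\rsft}-\alpha H_\alpha(\x)
\le\beta\,\KL{\rho^*}{\rsft}-\alpha h_\alpha(\x).
\]
(2) If $0\le r\le\rmax$, then
\[
\KL{\ralg}{\rsft}\le\max_{\y\in\mathcal Y}\log\frac{\ralg(\y)}{\rsft(\y)}
\le\Bigl(\frac1\beta+\frac1\alpha\Bigr)\rmax
\le\Bigl(\frac1\beta+\frac T\alpha\Bigr)\rmax .
\]
\end{thm}

\textbf{Remark 1 (Sharpness of the KL bound).} Put $L=(1/\beta+1/\alpha)\rmax>0$. Take two responses that differ in their first token and have rewards $\rmax$ and $0$, and let $\rsft$ give them odds $Le^{-L}:1$. By \eqref{eq:bl} and \eqref{eq:alg}, the decoder gives them odds $L:1$. Hence
\[
\KL{\ralg}{\rsft}=\frac{L^2}{1+L}-\log\frac{1+L}{1+Le^{-L}}\ \ge\ L-1-\log(1+L).
\]
Letting $L\to\infty$ shows that the bound $L$ cannot be replaced by $cL$ for any constant $c<1$.

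\textbf{Remark 2 (Scope).} As in \cite[Appendix~E]{tq}, the theorem concerns the population-level policy \eqref{eq:alg}, with exact scores and no top-$k$ truncation. Some such restriction is necessary: for $r\equiv0$ and a uniform reference on two tokens, top-$1$ decoding has divergence $\log2$, while the bound is $0$. Population-level indirect transfer is also covered, because it first reweights the available model into the policy \eqref{eq:bl} for the target reward and then applies \eqref{eq:alg}.

\section{Conclusions}

Both guarantees for \algo{} follow from the likelihood-ratio bound \eqref{eq:key}. Replacing $C_\alpha\ge1$ by \eqref{eq:jensen} makes the recursive analysis of the reward unnecessary and removes the response length from the divergence bound.

\begin{thebibliography}{9}
\bibitem{aklm} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22:1--76, 2021.

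\bibitem{tq} S.~Chakraborty, S.~S. Ghosal, M.~Yin, D.~Manocha, M.~Wang, A.~S. Bedi, and F.~Huang. Transfer Q$^\star$: Principled decoding for LLM alignment. In \emph{NeurIPS}, 2024. arXiv:2405.20495.

\bibitem{kl} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem{cd} S.~Mudgal et al. Controlled decoding from language models. In \emph{ICML}, 2024. arXiv:2310.17022.

\bibitem{rq} R.~Rafailov, J.~Hejna, R.~Park, and C.~Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. arXiv:2404.12358, 2024.

\bibitem{bpo} Z.~Song, H.~Xu, X.~Zhang, and L.~Bing. Bellman policy optimization. arXiv:2609.15987, 2026.

\bibitem{srs} H.~Wang, T.~Lin, L.~Kong, C.~Li, H.~Jiang, and M.~Tambe. Reward shaping for (inference-time) alignment: A Stackelberg game perspective. arXiv:2602.02572, 2026.

\bibitem{klpo} Y.~Zhang. On KL-regularized policy optimization. arXiv:2610.08963, 2026.
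\end{thebibliography}

\appendix

\section{Detailed Description of Related Works}\label{app:related}

\paragraph{Alignment via Decoding.} Mudgal et al.\ \cite{cd} tilt next-token probabilities by the value function of the reference model. Chakraborty et al.\ \cite{tq} use an aligned baseline instead, and the setting and the original theorem are theirs. Our comparison \eqref{eq:base} of the baseline with $\rho^*$ is their bound on the term they call $\Delta_1$, an instance of the Gibbs variational principle. Inequality \eqref{eq:key} replaces the rest of their proof, namely the recursion for $\Delta_2$ and the separate divergence calculation. Wang et al.\ \cite[Appendix~E.4]{srs} give a related KL bound for reward-shaped decoders with bounded response length. We know of no other published proof of the theorem of \cite{tq}, and of no earlier statement of its length-free form.

\paragraph{Policy Improvement.} Rule \eqref{eq:alg} is one step of policy mirror descent, or softmax natural policy gradient, started at $\pbl$. Agarwal et al.\ \cite{aklm} bound the improvement of such a step by combining the Jensen estimate \eqref{eq:jensen} with the performance difference lemma of Kakade and Langford \cite{kl}, which is itself proved by telescoping. The recursion in \cite{tq} in effect reproves that lemma, and citing it is the natural way to shorten their argument. That route needs the lemma and then a statewise comparison of expected advantage with KL divergence, and it controls only averages. Telescoping the likelihood ratio does the work of both steps, and it does so for each response.

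\paragraph{Trajectory-level Identities.} Rafailov et al.\ \cite{rq} telescope token log-ratios against optimal soft values. The closest work to ours is that of Song et al.\ \cite{bpo}, extended by Zhang \cite{klpo}. In our notation, Song et al.\ show that a mirror descent step satisfies
\[
\log\frac{\ralg(\y)}{\rbl(\y)}+\sum_{t=0}^{T-1}\KL{\pbl(\cdot|\s_t)}{\palg(\cdot|\s_t)}=\frac{r(\x,\y)-\Vbl(\x)}{\alpha},
\]
and they turn this identity into a critic-free training objective. Dropping the sum gives \eqref{eq:key}, so we claim no priority for that inequality. Our derivation bypasses the exact evaluation of the normalizers and never introduces the reverse divergences. What we add is the reduction of the whole theorem to \eqref{eq:key}, with the sharper conclusions that follow. No result cited in this section is assumed in the proof.

\section{Analysis Details in Section~\ref{sec:theory}}\label{app:proof}

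\subsection{Proof for the Suboptimality Gap}

Take logarithms in \eqref{eq:key} and average over $\y\sim\ralg$. Given $\s_t$, the $t$-th token log-ratio has mean $\KL{\palg(\cdot|\s_t)}{\pbl(\cdot|\s_t)}$, so
\begin{equation}\label{eq:gain}
\alpha H_\alpha(\x)=\alpha\,\E_{\y\sim\ralg}\sum_{t=0}^{T-1}\log\frac{\palg(y_t|\s_t)}{\pbl(y_t|\s_t)}\ \le\ \Valg(\x)-\Vbl(\x).
\end{equation}
We may assume that $\rho^*$ is supported on $\mathcal Y$, since otherwise the claimed bound is $+\infty$. By \eqref{eq:bl}, every distribution $\rho$ on $\mathcal Y$ satisfies
\[
\E_{\y\sim\rho}\,r(\x,\y)-\beta\,\KL{\rho}{\rsft}=\beta\log Z-\beta\,\KL{\rho}{\rbl}.
\]
Divergences are nonnegative, so the cases $\rho=\rho^*$ and $\rho=\rbl$ give, respectively, the two inequalities
\begin{equation}\label{eq:base}
V^*(\x)-\beta\,\KL{\rho^*}{\rsft}\ \le\ \beta\log Z\ \le\ \Vbl(\x).
\end{equation}
Adding \eqref{eq:gain} and \eqref{eq:base}, and recalling that $h_\alpha\le H_\alpha$, proves statement (1). \qed

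\subsection{Proof for the KL Divergence}

Since $r\ge0$, we have $\Vbl(\x)\ge0$ and $Z\ge1$. Hence \eqref{eq:key} and \eqref{eq:bl} give, for every $\y\in\mathcal Y$,
\[
\ralg(\y)\ \le\ e^{\rmax/\alpha}\,\rbl(\y)\ \le\ e^{\rmax/\alpha+\rmax/\beta}\,\rsft(\y).
\]
The divergence $\KL{\ralg}{\rsft}$ is an average of $\log(\ralg/\rsft)$ over $\mathcal Y$, and $T\ge1$. This proves statement (2). \qed

\end{document}
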